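# Replication and the limits of testing normality in linear models with many parameters

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how far, in Kolmogorov distance, the error distribution of a linear model must be from the normal family before any test can detect it. The model has $n$ observations, $p\le n^{1-1/r}$ parameters and leverages of order $p/n$. The errors have a bounded standardized moment of order $r\ge4$.

For factorial designs with boundedly many factors and level frequencies $O(n/p)$, the answer is governed by the number $N$ of pairs of replicates. If $N\gtrsim n$ or $p\lesssim\sqrt n$, the minimax separation is $n^{-1/2}+(p/n)^{1/4}(N+n^2/p^2)^{-1/4}$ up to logarithms. We find its exact order when, in addition, $N\ge(n/p)^2\log^{10}n$. Among all designs with leverages of order $p/n$, the one-way layout has the best rate and the square two-way layout has the worst, logarithmic factors included. Finally, in models with an intercept, $p\to\infty$ and $p^3\log^2n=o(n)$, the bootstrap Kolmogorov–Smirnov test based on least squares residuals misses the attainable rate $n^{-1/2}$.

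AMS Classification: 62J05, 62J10, 62G10, 62C20

Keywords and Phrases: goodness-of-fit, minimax separation, analysis of variance, replication, residual process, parametric bootstrap

## 1 Introduction

Exact inference in regression and analysis of variance rests on normal errors, and this assumption is usually checked through the residuals. Consider the model
$$Y=X\beta+\varepsilon, \tag{1.1}$$
where $X$ is a known matrix with $n$ rows and rank $p$, and the errors are independent and centered with common distribution function $F$. With $\Phi_\sigma=\Phi(\cdot/\sigma)$, we are interested in the hypotheses
$$H_0: F\in\{\Phi_\sigma\mid\sigma>0\}\quad\text{vs}\quad H_1: d(F):=\inf_{\sigma>0}\|F-\Phi_\sigma\|_\infty\ge\rho. \tag{1.2}$$

Neumeyer, Dette and Nagel (2006) proved that the parametric bootstrap calibrates tests based on the residual empirical process. For linear models they keep $p$ fixed, so that the process lives on the scale $n^{-1/2}$. The design enters its limit through a single number, which equals one whenever there is an intercept. In their analysis of variance example, however, there are only five or ten observations per parameter. This raises the question of how far the scale $n^{-1/2}$ and the irrelevance of the design extend when $p$ grows.

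Earlier work on growing $p$ concerns the residual process itself [see Portnoy (1986), Meester and Lockhart (1988) or Lee and Wei (1999)]. Chen and Lockhart (2001) obtained the one-sample limit for least squares fits with an intercept if $p^3\log^2p=o(n)$ and the error density has a bounded derivative. Mammen (1996) showed that a bias caused by the fit can dominate if $p^2/n\to\infty$. Other calibrations of residual processes were developed by Khmaladze and Koul (2004, 2009) and Neumeyer and Van Keilegom (2019). These results describe particular statistics and do not restrict what other tests can achieve. Fan, Shen, Wang and Wu (2026) give a lower bound for a related problem, consistent estimation of the distribution of random regression coefficients. We know of no published minimax rate for (1.2) with growing $p$.

The purpose of this paper is to determine that rate and its dependence on the design. Under the assumptions of Section 2 we obtain a formula for factorial designs, and we identify the best and the worst of all designs with comparable leverages. For example, arrange $n=s^2$ observations in a square table. If only row effects are fitted, the rate is $n^{-1/2}(\log n)^{1/8}$. Adding column effects merely doubles $p$, but changes the rate to
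$$n^{-3/8}(\log\log n)^{1/2}(\log n)^{-1/4}.$$

The reason is that each mean is known only to within about $\sqrt{p/n}$. Finer features of $F$ are therefore erased from the distribution of a single residual. They survive in pairs of replicates, which share the same error of fit. This use of replicates is familiar from Kotlarski (1967), and shift invariant moments play a similar role in multi-reference alignment [see Bandeira, Niles-Weed and Rigollet (2020)]. Our lower bounds use the $\chi^2$ method for mixtures [see Ingster and Suslina (2003)]. Their main step is a comparison inequality, Lemma A.3, which reduces the problem to a Gaussian integral determined by the hat matrix.

Section 2 states the results. Section 3 gives the general lower bound behind them and constructs the tests. Section 4 contains examples, and all proofs are in the Appendix.

## 2 Minimax separation in linear models

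### 2.1 Assumptions

Fix $\alpha\in(0,1/2)$, $r\ge4$ and $\kappa>\int|x|^r\,d\Phi(x)$. Let $\mathcal G$ be the class of distributions with mean zero, arbitrary variance $\sigma^2>0$ and $E|\varepsilon_1|^r\le\kappa\sigma^r$. The *minimax separation* $\rho^*(X)$ is the infimum of all $\rho$ for which a test exists that, for every $\beta$,

- rejects with probability at most $\alpha$ under $H_0$, and
- rejects with probability at least $1-\alpha$ for every $F\in\mathcal G$ with $d(F)\ge\rho$.

All bounds are claimed for sufficiently large $n$. Unless stated otherwise, the constants $c,C$ and those implied by $\lesssim$ and $\asymp$ depend only on $\alpha,r,\kappa$.

Let $H$ be the orthogonal projection onto the column space of $X$, and put $h_i=H_{ii}$. Observations with identical rows of $X$ form a *cell*. Let $N$ be the number of ordered pairs $i\ne j$ that lie in the same cell.

**[A 1]** We have $1\le p\le n^{1-1/r}$ and $p/(\kappa n)\le h_i\le\kappa p/n$ for all $i$.

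**[A 2]** We have $X=(X_1,\dots,X_f)$ with $f\le\kappa$. Each $X_l$ is the indicator matrix of a partition of the observations into classes of size at most $\kappa n/p$.

**[A 3]** We have $N\ge n/\kappa$ or $p\le\kappa\sqrt n$.

The partitions in [A 2] represent factors or interactions. The layout may be incomplete and the cell sizes may differ. We use the abbreviations
$$\rho_1=\Big(\frac pn\Big)^{3/4}\frac{(\log\log n)^{1/2}}{(\log n)^{1/4}},\qquad \rho_2(N)=\Big(\frac p{nN}\Big)^{1/4}(\log n)^{1/8}.$$

### 2.2 The rate and its dependence on the design

**Theorem 2.1** *Assume [A 1]–[A 3].*

*(a) We have*
$$(\log n)^{-3}\lesssim\frac{\rho^*(X)}{n^{-1/2}+(p/n)^{1/4}(N+n^2/p^2)^{-1/4}}\lesssim(\log n)^3 .$$

*(b) If $N\ge(n/p)^2\log^{10}n$, then $\rho^*(X)\asymp n^{-1/2}+\rho_2(N)$.*

The next result requires no factorial structure.

**Theorem 2.2** *Every design satisfying [A 1] obeys*
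$$n^{-1/2}+\frac{p^{1/2}}{n^{3/4}}(\log n)^{1/8}\ \lesssim\ \rho^*(X)\ \lesssim\ n^{-1/2}+\rho_1. \tag{2.1}$$

*(a) The left side is the order of $\rho^*(X)$ for every one-way layout satisfying [A 1].*

*(b) The right side is the order of $\rho^*(X)$ for the additive $s\times s$ layout with $k\ge1$ observations per cell, where $n=ks^2$ and $p=2s-1$.*

*(c) With probability tending to one, the right side is also the order of $\rho^*(X)$ if $X$ has independent standard normal entries and $n^{1/3}\le p\le n^{1-1/r}$.*

Thus the rate $n^{-1/2}$ is attainable for *all* designs satisfying [A 1] if and only if $p^3=O(n\log n/(\log\log n)^2)$. It is attainable for *some* such design if and only if $p^2=O(n/\sqrt{\log n})$.

### 2.3 The parametric bootstrap test

Let $\widehat F_n$ be the empirical distribution function of the least squares residuals, and put $\widehat\sigma^2=|(I-H)Y|^2/(n-p)$. The Kolmogorov–Smirnov test of Neumeyer, Dette and Nagel compares $\sqrt n\|\widehat F_n-\Phi_{\widehat\sigma}\|_\infty$ with a parametric bootstrap quantile.

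**Theorem 2.3** *Assume [A 1], $p\to\infty$ and $p^3\log^2n=o(n)$, and let the model contain an intercept. For every sequence $\rho_n=o(\sqrt{p/(n\log p)})$ there exist $F_n\in\mathcal G$ with $d(F_n)\ge\rho_n$ for large $n$, such that the power of this test at $F_n$ minus its size tends to zero.*

In this range $\rho^*(X)\asymp n^{-1/2}$. The test therefore loses a factor of order at least $\sqrt{p/\log p}$.

**Remark 2.4** All alternatives used in our lower bounds are symmetric and have smooth positive densities, whose ratio to the normal density $\varphi$ tends to one uniformly. However, they oscillate on a shrinking scale, and uniform bounds on their derivatives may lead to other rates. For factorial designs that violate [A 3] our theorems give only (2.1).

## 3 A general lower bound and two tests

### 3.1 The lower bound

For symmetric matrices, $\Gamma\preceq\Gamma'$ means that $\Gamma'-\Gamma$ is nonnegative definite.

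**Proposition 3.1** *Assume [A 1] and $p\ge n^{1/3}$, and fix $\gamma\in(0,1)$. Let $0\preceq\Gamma\preceq H/2$ with $\Gamma_{ii}\ge\gamma p/n$ for all $i$. Suppose that at most $\bar N$ pairs $(i,j)$, the diagonal included, satisfy*
$$|\Gamma_{ij}|>(1-\gamma)(\Gamma_{ii}\Gamma_{jj})^{1/2}, \tag{3.1}$$
*where $(n/p)^2\log^4n\le\bar N\le n^2$. Then $\rho^*(X)\ge c\rho_2(\bar N)$, where $c$ also depends on $\gamma$.*

### 3.2 The testing procedures

Put $\bar p=\max(p,n^{1/3})$ and $\delta=(\bar p/n)^{1/2}$. We divide the observations into a fitting set $\mathcal I$ and a test set $\mathcal J$ of size $m\ge n/4$, where $\mathcal J$ contains $N'\ge N/8$ ordered pairs of replicates. Section A.4 shows that this can be done so that $X_{\mathcal J}=AX_{\mathcal I}$ for a matrix $A$ of rank at most $p$, which has equal rows within cells and satisfies
$$\|A\|_{op}\le C,\qquad |A_{jl}|\le C\delta^2,\qquad \lambda_j^2:=\sum_lA_{jl}^2\le C\delta^2. \tag{3.2}$$

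Divide the data by $2^{\lfloor\log_2\widehat\sigma\rfloor}$; from now on $Y$, $\varepsilon$ and $\widehat\sigma$ refer to the rescaled data. Form the prediction residuals
$$e=Y_{\mathcal J}-AY_{\mathcal I}=\varepsilon_{\mathcal J}-v,\qquad v=A\varepsilon_{\mathcal I}.$$

Let $K$ be a real even Schwartz function whose Fourier transform $\widehat K$ equals one on $[-1,1]$ and vanishes outside $[-2,2]$. Put $K_b=b^{-1}K(\cdot/b)$, and let $\psi$ be the Schwartz function with $\psi'=K_{1/2}-K_1$. Its spectrum lies in $1\le|t|\le4$.

Let $B$ be the power of two in $[\delta\log n,2\delta\log n)$, and put $b_0=\delta/\sqrt{\gamma_0\log n}$ with a small constant $\gamma_0$. Given a target rate $\rho$, the *scales* $b$ are the powers of two in $[\rho,B]$. For scales $b<b_0$ put $\pi_b=(b/b_0)^{1/4}+1/\log n$. Define
$$T_0=\sup_x\Big|\frac1m\sum_{j\in\mathcal J}\Big[I\{e_j\le x\}-\Phi\Big(\frac{x}{\widehat\sigma(1+\lambda_j^2)^{1/2}}\Big)\Big]\Big|,$$
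$$T_b(x,w)=\frac1m\sum_{j\in\mathcal J}\psi\Big(\frac{x-e_j-w_j}b\Big),$$
$$U_b(x)=\frac1{N'}\sum_{i\sim j}\int_{x-M\delta}^{x+M\delta}\psi\Big(\frac{y-e_i}b\Big)\psi\Big(\frac{y-e_j}b\Big)\,dy.$$
The last sum runs over the ordered pairs of replicates in $\mathcal J$, and $M$ is a large constant. Let $\mathcal W$ be the set of all $w$ in the range of $A$ with $|w|\le B\sqrt m$. Consider the events

(i) $T_0>C_1\rho$;

(ii) $|T_b(x,0)|>\delta^{1/4}n^{-1/2}$ for some scale $b\ge b_0$ and $|x|\le n$;

(iii) $|T_b(x,w)|>C_1\rho\pi_b$ for some scale $b<b_0$, $|x|\le n$ and $w\in\mathcal W$;

(iv) $U_b(x)>C_1b\rho^2\pi_b^2$ for some scale $b<b_0$ and $x\in\delta\mathbb Z\cap[-n,n]$.

The *scan test* takes $\rho=n^{-1/2}+\rho_1$ and rejects if (i), (ii) or (iii) occurs. The *pair test* takes $\rho=n^{-1/2}+\rho_2(N)$ and rejects if (i), (ii) or (iv) occurs.

**Proposition 3.2** *Assume [A 1]. For suitable constants $\gamma_0,M,C_1,L$, the scan test has level $\alpha$ and power at least $1-\alpha$ at every $F\in\mathcal G$ with $d(F)\ge L\rho$. The same holds for the pair test if $p\ge n^{1/3}$ and $N\ge(n/p)^2\log^{10}n$.*

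These tests are constructed to establish rates. In particular, we do not claim that the scan over $\mathcal W$ can be computed efficiently.

## 4 Examples

### 4.1 Equal replication

Suppose that [A 1] and [A 2] hold and that there are $q$ cells with $n/q\ge2$ observations each. Then $N\asymp n^2/q$ and [A 3] holds. Up to logarithms,
$$\rho^*(X)\approx n^{-1/2}+\Big(\frac{p\,\min(q,p^2)}{n^3}\Big)^{1/4}.$$
For given $n$ and $p$, the second term grows as the observations are spread over more treatment combinations. It stops growing at $q=p^2$.

### 4.2 Two-way layouts at several sites

Run an additive $s\times s$ layout with $k$ observations per cell at each of $t$ sites, with separate parameters at each site. Then $p=t(2s-1)$, $q=ts^2$ and all leverages equal $p/n$. If $p\asymp\sqrt n$ and $s\asymp n^\vartheta$ with $0\le\vartheta<1/2$, Theorem 2.1(b) gives
$$\rho^*(X)\asymp n^{-1/2+\vartheta/4}(\log n)^{1/8}.$$
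Together with Theorem 2.2(b), this shows that every exponent in $[3/8,1/2]$ occurs among designs with constant leverages and $p\asymp\sqrt n$.

## A Appendix: Proofs

We write $\|\cdot\|$ for the supremum norm. A quantity is *negligible* if it is $O(n^{-j})$ for every $j$. Note that $n^{-1/3}\le\delta\le n^{-1/(2r)}$.

### A.1 Two auxiliary results

The first lemma adapts the stochastic integral argument of Cirel'son, Ibragimov and Sudakov (1976).

**Lemma A.1** *Let $\xi$ be a standard normal vector. Let $S$ be a $C^2$ function with $\|\nabla^2S\|_{op}\le\ell<8^{-1/2}$ everywhere. Then*
$$Ee^{S(\xi)}\le(1-8\ell^2)^{-1/2}\exp\{ES(\xi)+2\operatorname{Var}S(\xi)\}.$$

**Proof:** Let $\xi=\xi_1$ for a Brownian motion $(\xi_t)$. Then $S-ES=\int_0^1g_t(\xi_t)\cdot d\xi_t$, where $g_t(x)=E\nabla S(x+\xi_{1-t})$ is $\ell$-Lipschitz. The quadratic variation $Q=\int_0^1|g_t(\xi_t)|^2dt$ has mean $\operatorname{Var}S$. Since $Ee^{2(S-ES)-2Q}\le1$, the Cauchy–Schwarz inequality gives $Ee^{S-ES}\le(Ee^{2Q})^{1/2}$.

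The functional $\sqrt Q$ is $\ell$-Lipschitz in the Cameron–Martin norm. By Gaussian concentration, $\sqrt Q\le(EQ)^{1/2}+\ell\zeta$ with $\zeta\ge0$ and $P(\zeta>t)\le e^{-t^2/2}$. Hence $Ee^{2Q}\le e^{4EQ}/(1-8\ell^2)$. □

**Lemma A.2** *Let the $\varepsilon_l$ be independent and centered with bounded fourth moments. Let $v=A\varepsilon\in\mathbb R^m$ for any matrix $A$, and let $\theta$ be a $C^2$ function. Then*
$$\operatorname{Var}\Big(\frac1m\sum_j\theta(v_j)\Big)\lesssim\frac{\|A\|_{op}^2\|\theta'\|^2}m+\frac{\|\theta''\|^2}{m^2}\sum_l\Big(\sum_jA_{jl}^2\Big)^2.$$

**Proof:** Denote the average by $G(\varepsilon)$. Then $|\partial_l^2G|\le M_l:=\|\theta''\|\sum_jA_{jl}^2/m$. Let $\varepsilon^{(l)}$ be $\varepsilon$ with its $l$th entry set to zero. Taylor's formula gives
$$G(\varepsilon)-G(\varepsilon^{(l)})=\varepsilon_l\,\partial_lG(\varepsilon^{(l)})+O(\varepsilon_l^2M_l),\qquad \partial_lG(\varepsilon^{(l)})=\partial_lG(\varepsilon)+O(|\varepsilon_l|M_l).$$
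Since $\varepsilon_l$ and $\varepsilon^{(l)}$ are independent, the Efron–Stein inequality yields $\operatorname{Var}G\lesssim E|\nabla G|^2+\sum_lM_l^2$. Finally, $|\nabla G|^2\le\|A\|_{op}^2\|\theta'\|^2/m$. □

### A.2 Proof of Proposition 3.1

**Reduction to residuals.** Give $X\beta$ the prior $\mathcal N(0,t^2H)$. As $t\to\infty$, the total variation distance between the laws of $((I-H)Y,HY)$ and $((I-H)\varepsilon,X\beta)$ tends to zero, for any fixed $F$. Consequently $\rho^*(X)\ge\rho$ whenever the laws of $(I-H)\varepsilon$ under $\Phi$ and under a finite mixture of alternatives with $d(F)\ge\rho$ have total variation distance less than $1-2\alpha$.

We first record that every design satisfies
$$\rho^*(X)\gtrsim n^{-1/2}. \tag{A.1}$$
Take the density $\varphi(1+\eta n^{-1/2}g)$, where $g\not\equiv0$ is smooth, even, supported in $[-1,1]$ and satisfies $\int g\varphi=0$. The $\chi^2$ divergence for $n$ observations is at most $e^{C\eta^2}-1$, which is small for small $\eta$. Since $F(1)=\Phi(1)$, we have $\|\Phi_\sigma-\Phi\|\lesssim|\Phi_\sigma(1)-\Phi(1)|\le\|F-\Phi_\sigma\|$ for all $\sigma$. Hence $d(F)\gtrsim\|F-\Phi\|\gtrsim\eta n^{-1/2}$.

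**The alternatives.** Let $p\ge n^{1/3}$, so that $\delta^2=p/n$. Let $\nu$ be a smooth even probability density supported in $1\le|t|\le2$, and put $\chi(x)=\int e^{\mathrm itx}\nu(t)\,dt$. Take $b=\delta/\sqrt{\tau\log n}$ with a large constant $\tau$, and an amplitude $a\to0$ with $a\ge1/n$. For $z\in\{0\}\cup[1,2]$ define
$$g_z(x)=\frac a2\Big\{\chi\Big(\frac{x-z}b\Big)+\chi\Big(\frac{x+z}b\Big)\Big\}.$$
Let $F_z$ have density proportional to $\varphi(1+g_z)$. The spectrum of $g_z$ lies in $|t|\ge1/b$. Its integral against any normal law with variance at least $1/4$ is therefore negligible. In particular, the normalizing constant differs negligibly from one. By symmetry and $a\to0$, we have $F_z\in\mathcal G$.

Since $\chi$ is a Schwartz function, for every $j$,
$$\int\Big|\chi\Big(\frac{x-y}b\Big)\chi\Big(\frac{x-y'}b\Big)\Big|\,dx\le C_j\,b\Big(1+\frac{|y-y'|}b\Big)^{-j}. \tag{A.2}$$
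For $\sigma\in[1/2,2]$ it follows that $\int\chi((x-z)/b)\,d(F_z-\Phi_\sigma)(x)\gtrsim ab$. This integral is at most $\|\chi'\|_1\|F_z-\Phi_\sigma\|$. For all other $\sigma$ the distance $\|F_z-\Phi_\sigma\|$ is bounded away from zero. With $R_0=a^2b$ we obtain
$$d(F_z)\gtrsim ab=(R_0b)^{1/2}. \tag{A.3}$$

**A comparison inequality.** Let $\Lambda_z$ be the likelihood ratio of $(I-H)\varepsilon$ under $F_z$ with respect to $\Phi$. Its moments are taken under $\Phi$. Put
$$R(y)=E\,g_0(V+y)g_0(V-y),\qquad V\sim\mathcal N(0,1/2).$$

**Lemma A.3** *If $0\preceq\Gamma\preceq H/2$ and $u\sim\mathcal N(0,\Gamma)$, then, uniformly in $z$ and in the design,*
$$E\Lambda_z^2\le(1+o(1))\,E\prod_{i=1}^n(1+R(u_i)).$$

**Proof:** Let $W\sim\mathcal N(0,I-H/2)$ and $\tilde u\sim\mathcal N(0,H/2)$ be independent. The vectors $W\pm\tilde u$ are standard normal with cross covariance $I-H$. They thus share their residual and are conditionally independent given it. Therefore
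$$E\Lambda_z\Lambda_{z'}=(1+o(1))\,E\prod_i(1+g_z(W_i+\tilde u_i))(1+g_{z'}(W_i-\tilde u_i)). \tag{A.4}$$
Now $1+g_z$ is the Fourier transform of a signed measure $m_z$. This measure consists of a unit mass at zero and the density $ab\cos(tz)\nu(bt)$, so $|m_z|\le m_0$. For $z=z'$, the expectation on the right of (A.4) is the integral of
$$\exp\{-\tfrac12(t+t')^T(I-H/2)(t+t')-\tfrac14(t-t')^TH(t-t')\}$$
with respect to $m_z^{\otimes n}(dt)\,m_z^{\otimes n}(dt')$. We obtain an upper bound by replacing $m_z$ with the positive measure $m_0$, and then the integrand with the larger function
$$\exp\{-\tfrac14|t+t'|^2-\tfrac12(t-t')^T\Gamma(t-t')\}.$$
The resulting integral equals $E\prod_i(1+g_0(V_i+u_i))(1+g_0(V_i-u_i))$, where the $V_i\sim\mathcal N(0,1/2)$ are independent of each other and of $u$. Given $u$, the factors are independent. Their means are $1+R(u_i)\ge1/2$ up to uniformly negligible errors. □

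The function $R$ has the representation
$$R(y)=a^2\iint e^{-(t+t')^2/(4b^2)}e^{\mathrm i(t-t')y/b}\nu(t)\nu(t')\,dt\,dt'.$$
Thus it is the Fourier transform of a positive measure on $|\omega|\le4/b$ with mass $O(R_0)$. This measure gives negligible mass to $|\omega|<2/b$, because either $|t+t'|\ge2$ or $|t-t'|\ge2$. Let $Z$ be standard normal. Using also (A.2), we get for all $y$ and $\varsigma>0$
$$\|R\|+b^2\|R''\|\lesssim R_0,\qquad ER^2(y+\varsigma Z)\lesssim R_0^2\,b/\varsigma, \tag{A.5}$$
$$|ER(y+\varsigma Z)|\le CR_0e^{-2\varsigma^2/b^2}+e^{-1/b^2}. \tag{A.6}$$

**Diagonal terms.** Choose $R_0=\eta\bar N^{-1/2}(\log n)^{3/4}$ with a small constant $\eta$. Then $a^2=o(\delta)$ and $ab\asymp\rho_2(\bar N)$. Put $S=\sum_iR(u_i)$ with $u=\Gamma^{1/2}\xi$. As a function of $\xi$, its Hessian has norm at most $\|R''\|\lesssim(\log n)^{-1/4}$. For large $\tau$, (A.6) gives $ES=o(1)$.

If (3.1) fails for the pair $(i,j)$, then
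$$\operatorname{Var}(\omega u_i+\omega'u_j)\ge\gamma^2\delta^2(\omega^2+\omega'^2).$$
The Fourier representation then gives $|ER(u_i)R(u_j)|\le n^{-3}$ for large $\tau$. To the other pairs we apply the Cauchy–Schwarz inequality and (A.5). This yields
$$ES^2\le C\bar NR_0^2\,b/\delta+o(1)\le C\eta^2\log n.$$
Lemmas A.3 and A.1 now show that $E\Lambda_z^2\le2n^{C\eta^2}$.

**Off-diagonal terms.** Let $z\ne z'$ belong to the grid $\mathcal Z\subset[1,2]$ of mesh $\sqrt\delta$. In (A.4) write $W=V+W'$, where $V\sim\mathcal N(0,I/2)$ and $W'\sim\mathcal N(0,(I-H)/2)$ are independent. Condition on $W'$ and $\tilde u$.

If $|\tilde u_i|\le\sqrt\delta/4$, the centers of the bumps of $g_z$ and $g_{z'}$ in the $i$th factor are at least $\sqrt\delta/2$ apart. By (A.2), the conditional mean of that factor is therefore at most
$$1+n^{-2}+CR_0\,\zeta(\tilde u_i/\sqrt\delta).$$
Here $\zeta$ is a fixed smooth function with values in $[0,1]$, equal to zero on $[-1/8,1/8]$ and to one outside $[-1/4,1/4]$.

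The sum $S'=CR_0\sum_i\zeta(\tilde u_i/\sqrt\delta)$ has Hessian of norm $O(R_0/\delta)=o(1)$. By [A 1] it satisfies $ES'^2\lesssim n^2e^{-c/\delta}$. Lemma A.1 gives $E\Lambda_z\Lambda_{z'}\le1+o(1)$ uniformly.

The uniform mixture over $\mathcal Z$ thus has $\chi^2$ divergence at most $2n^{C\eta^2}\sqrt\delta+o(1)$. This tends to zero for small $\eta$, and (A.3) completes the proof. □

### A.3 The lower bounds in Theorem 2.2(b) and (c)

By (A.1) we may assume $p\ge n^{1/3}$. Use the single alternative $F_0$ with $R_0=\eta\delta^2\log\log n$. Then $a\to0$, and (A.3) gives $d(F_0)\gtrsim\rho_1$. It suffices to show that $E\Lambda_0^2\to1$.

**Two-way layouts.** Let $H_1$ and $H_2$ be the projections that average over rows and over columns. Then $\Gamma=(H_1+H_2)/4\preceq H/2$. In cell $(i,j)$ the vector $u$ has the value $\xi_i+\xi_j'$, where the $\xi_i,\xi_j'$ are independent centered normal variables with variance $s/(4n)\asymp\delta^2$.

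Put $Q(y)=k\sum_{i=1}^sR(\xi_i+y)$, and let $|\cdot|_*$ be the $L^2$ norm for the law of $\xi_1'$. By (A.5), $\|Q\|\le\ell_n:=C\eta\log\log n$. By (A.6), $s|E[Q(\xi_1')\mid\xi]|=o(1)$ uniformly in $\xi$ for large $\tau$. The inequality $e^x\le1+x+e^{\ell_n}x^2$ for $|x|\le\ell_n$ gives
$$E\prod_{i,j}(1+R(\xi_i+\xi_j'))^k\le E\big(E[e^{Q(\xi_1')}\mid\xi]\big)^s\le(1+o(1))\,E\exp\{se^{\ell_n}|Q|_*^2\}. \tag{A.7}$$

The function $Q$ is a sum of $s$ independent elements of a Hilbert space. By (A.5) each has norm at most $\varkappa:=CkR_0(b/\delta)^{1/2}$. By (A.6) each has a mean of norm at most $kn^{-3}$ for large $\tau$. Hence $E|Q|_*\le2\sqrt s\,\varkappa$, and the bounded differences inequality gives
$$P\big(|Q|_*>(2+t)\sqrt s\,\varkappa\big)\le e^{-t^2/2}.$$
For small $\eta$,
$$s^2\varkappa^2e^{\ell_n}\lesssim(\log\log n)^2(\log n)^{C\eta-1/2}\to0.$$
So the right side of (A.7) tends to one.

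**Gaussian designs.** With probability tending to one, $\|X\|_{op}^2\le9n$. With probability tending to one [A 1] holds as well, since $h_i\sim\text{Beta}(p/2,(n-p)/2)$. On the first event $\Gamma=XX^T/(18n)\preceq H/2$.

Write $u=X\xi/\sqrt{18n}$ with $\xi\sim\mathcal N(0,I_p)$, and put $\Theta=|\xi|^2/p$. Given $\xi$, the $u_i$ are independent $\mathcal N(0,\delta^2\Theta/18)$. Averaging also over $X$, we get from (A.6), for $\tau\ge18$,
$$E\prod_i(1+R(u_i))\le(1+o(1))\,E\exp\{C\eta\,p\,n^{-2\Theta}\log\log n\}.$$
We use $P(\Theta\le x)\le(xe^{1-x})^{p/2}$ for $x<1$ and distinguish three ranges.

- For $\Theta\ge1/2$ the exponent is $o(1)$.
- For $(\log n)^{-1/2}\le\Theta<1/2$ the exponent is $o(p)$, and the probability is at most $e^{-cp}$.
- The remaining range contributes at most $\{e(\log n)^{2C\eta-1/2}\}^{p/2}$, which tends to zero for small $\eta$.

The expectation is therefore at most $1+o(1)$. Since $E[\Lambda_0^2\mid X]\ge1$, Lemma A.3 and Markov's inequality give $E[\Lambda_0^2\mid X]\to1$ in probability. □

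### A.4 Proof of Proposition 3.2

**Step 1: the split and the scale.** Let the columns of $O$ be an orthonormal basis of the column space of $X$. Assign the observations to $\mathcal I$ and $\mathcal J$ by independent fair coins. The matrix Chernoff inequality [Tropp (2012), Theorem 1.1] gives
$$P\big(\lambda_{\min}(O_{\mathcal I}^TO_{\mathcal I})\le1/4\big)\le p\exp\{-1/(16\max_ih_i)\}\to0.$$
Also $P(m\ge n/4)\to1$. Moreover, $P(N'\ge N/8)\ge1/7$, because $EN'=N/4$ and $N'\le N$. Fix a split with all three properties. Then $A=O_{\mathcal J}(O_{\mathcal I}^TO_{\mathcal I})^{-1}O_{\mathcal I}^T$ has the properties claimed in Section 3.2. For this matrix the bound of Lemma A.2 becomes
$$C\big(\|\theta'\|^2/n+\|\theta''\|^2\bar p/n^2\big). \tag{A.8}$$

Uniformly over $\mathcal G$, we have $\widehat\sigma/\sigma=1+O_P(n^{-1/2})$. With probability tending to one, the rescaling factor is thus one of at most four deterministic values, each of which puts $\sigma$ in $[1/2,4]$. It suffices to bound both error probabilities by $\alpha/5$ for each of these values. We therefore assume $\sigma\in[1/2,4]$ and omit the rescaling. In particular, $v$ is independent of $\varepsilon_{\mathcal J}$. All estimates below are uniform in $F$.

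**Step 2: decomposition of an alternative.** Put $D=F-\Phi_\sigma$ and $\Delta=\|D\|$. Under the alternative, $\Delta\ge L\rho\ge Ln^{-1/2}$, where we take $L\ge16$. Define
$$\theta_b(x)=\int\psi\Big(\frac{x-y}b\Big)dF(y)=F*(K_{b/2}-K_b)(x).$$
For $F=\Phi_\sigma$ and $b\le B$, this function is negligible. Its spectrum always lies in $|t|\le4/b$, so $\|\theta_b^{(j)}\|\le(4/b)^j\|\theta_b\|$.

Let $J_b$ be the Fejér probability density with spectrum $[-1/b,1/b]$. Since $\|\Phi_\sigma'\|\le1$, the smoothing inequality [Feller (1971), Section XVI.3, Lemma 1] states that $\|D*J_b\|\ge\Delta/2-12b/\pi$. As $J_b=J_b*K_b$, we obtain $\|D*K_b\|\ge\Delta/4$ for $b\le\Delta/16$.

Apply this to the largest power of two not exceeding $\min(B,\Delta/16)$, and telescope up to $B$. There are $O(\log\log n)$ scales in $[b_0,B]$, and $\sum_{b<b_0}\pi_b\lesssim1$. Hence one of the following holds:

(I) $\|D*K_B\|\ge\Delta/16$;

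(II) $\|\theta_b\|\ge\Delta/\log n$ for a scale $b\ge b_0$ with $b>\Delta/16$;

(III) $\|\theta_b\|\ge c\Delta\pi_b$ for a scale $b<b_0$ with $b>\Delta/16$.

If $b>\Delta/16$, every interval of length $b$ has $F$-probability $O(b)$. This includes all scales under $H_0$, and it implies
$$\sup_xE|\psi((x-\varepsilon_1)/b)|\lesssim b. \tag{A.9}$$

**Step 3: coarse scales.** Let $\mu_v$ be the empirical measure of the $-v_j$, and put $\mu=E\mu_v$. Given $v$, the $e_j$ are independent. By symmetrization, their empirical distribution function equals $F*\mu_v+O_P(n^{-1/2})$ uniformly. By (A.8),
$$E|\widehat\mu_v(t)-\widehat\mu(t)|\lesssim(|t|+t^2)n^{-1/2}.$$
Fourier inversion therefore gives $\|\Phi_\sigma*(\mu_v-\mu)\|=O_P(n^{-1/2})$.

The first two moments of $F$ and $\Phi_\sigma$ agree, so $\int D=\int yD(y)\,dy=0$. Also $|D(y)|\le\min(\Delta,C|y|^{-r})$. For a smooth function $G$ with bounded derivatives, integration by parts and Taylor's formula give
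$$\Big|\int G(ty)\,dD(y)\Big|\le|t|^3\|G'''\|\int y^2|D(y)|\,dy\lesssim|t|^3\|G'''\|\Delta^{1-3/r}.$$
In $E\Phi_\sigma(x+v_j)$, replace the errors one at a time by $\mathcal N(0,\sigma^2)$ variables. By (3.2), the total change is $O(\delta^4\Delta^{1-3/r})$. This vanishes under $H_0$. Under the alternative it is $o(\Delta)$, since $\delta^4\le n^{-2/r}$ and $\Delta\ge n^{-1/2}$. After the replacement, the expectation equals $\Phi(x/(\sigma(1+\lambda_j^2)^{1/2}))$. We conclude that
$$T_0=\|D*\mu_v\|+O_P(n^{-1/2})+o(\Delta).$$

Under $H_0$, event (i) thus has arbitrarily small probability if $C_1$ is large. On the other hand,
$$\|D*K_B\|\le\|K\|_1\|D*\mu_v\|+\frac{C\Delta}{Bm}\sum_j|v_j|=\|K\|_1\|D*\mu_v\|+O_P(\Delta/\log n).$$
In case (I), event (i) therefore has probability arbitrarily close to one if $L$ is large.

**Step 4: intermediate scales.** Under $H_0$, condition on $v$ and apply Bernstein's inequality on a grid of mesh $n^{-3}$. By (A.9), with probability tending to one all statistics in (ii) are $O((B\log n/n)^{1/2})$. This is of smaller order than their threshold.

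Now assume (II). For $|t|\le8/b_0$ we have $\max_{j,l}|tA_{jl}|\to0$ and $\max_j\sum_l|tA_{jl}|^3\to0$. Expanding the logarithm of the characteristic function of $F$ gives $Ee^{-\mathrm itv_j}=(1+o(1))e^{-\sigma^2\lambda_j^2t^2/2}$. Hence, in this range,
$$|\widehat\mu(t)|\ge\tfrac12n^{-C\gamma_0},\qquad|\widehat\mu'(t)|\lesssim\delta.$$
Define $g$ by $\widehat g(t)=\widehat K(bt/4)/\widehat\mu(t)$, so that $\theta_b=\theta_b*\mu*g$. The $L^1$ norm of a function is bounded by a constant times the sum of the $L^2$ norms of its Fourier transform and of the derivative of that transform. Applying this after rescaling by $b$ gives, for small $\gamma_0$,
$$\|g\|_1\le Cn^{2C\gamma_0}(1+\delta/b)\le\tfrac12\delta^{-1/8}.$$
So some $x$ satisfies
$$|ET_b(x,0)|=|\theta_b*\mu(x)|\ge\delta^{1/8}\|\theta_b\|\ge\frac{\delta^{1/8}}{\sqrt n\log n}.$$
By Chebyshev's inequality, $\theta_b$ and $\theta_b*\mu$ are $O(n^{-2})$ outside $[-n,n]$. Hence $|x|\le n$. Conditioning on $v$ and using (A.9) and (A.8), we find
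$$\operatorname{Var}T_b(x,0)\lesssim B/n+\|\theta_b\|^2(\log n)^2/\bar p=o\big(\delta^{1/4}\|\theta_b\|^2\big).$$
Thus (ii) occurs with probability tending to one.

**Step 5: fine scales for the scan test.** Assume $H_0$, condition on $v$ and fix a scale $b<b_0$. The mean of $T_b(x,w)$ is uniformly negligible. Equip the vectors $z=(x-w_j)_{j\in\mathcal J}$, where $|x|\le n$ and $w\in\mathcal W$, with the norm $|z|/\sqrt m$. This set has nets of radius $2^{-l}b$ with log-cardinality at most
$$\mathcal H_l=C\bar p\{l+\log(B/b)\}.$$
Since $\|\psi(\cdot+t)-\psi\|_2\le|t|\,\|\psi'\|_2$ and the error density is bounded, the increment of $T_b$ between $z$ and $z'$ has variance at most $C|z-z'|^2/(m^2b)$.

Apply Bernstein's inequality to the points of the first net and to the links between successive nets. Outside an event of probability $e^{-\bar p}$, level $l$ contributes at most
$$C\big\{2^{-l}(b\mathcal H_l/n)^{1/2}+\mathcal H_l/n\big\}.$$
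We stop at $l=\lceil\log_2n\rceil$, where the remainder is $O(1/n)$ because $\psi$ is Lipschitz. With probability tending to one, simultaneously for all scales $b<b_0$,
$$\sup_{x,w}|T_b(x,w)|\lesssim\delta\{b\log(B/b)\}^{1/2}+\delta^2\log^2n\lesssim\rho\pi_b.$$
The last step uses $\log(B/b)\le C\log\log n+\log(b_0/b)$ and $\delta(b_0\log\log n)^{1/2}\lesssim\rho$. So (iii) has probability $o(1)$ if $C_1$ is large.

In case (III), choose $|x|\le n$ with $|\theta_b(x)|\ge\|\theta_b\|/2$. By (3.2), $v\in\mathcal W$ with probability tending to one. The statistic $T_b(x,v)=m^{-1}\sum_j\psi((x-\varepsilon_j)/b)$ has mean $\theta_b(x)$ and variance $O(b/n)=o(\rho^2\pi_b^2)$. Hence, for large $L$, (iii) occurs with probability tending to one.

**Step 6: fine scales for the pair test.** Here $\delta^2=p/n$. The leverages within a cell sum to at most one, so cells have at most $\kappa\delta^{-2}$ elements. Write $N'U_b(x)=\sum_gV_g$, where $g$ runs over the cells with $m_g\ge2$ elements in $\mathcal J$.

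Let $v_g$ be the common value of $v$ in cell $g$. Put $I_g=[x+v_g-M\delta,\,x+v_g+M\delta]$ and $\mathcal E_g=\int_{I_g}\theta_b^2$. Given $v$, the $V_g$ are independent unnormalized U-statistics with means $m_g(m_g-1)\mathcal E_g$.

Their kernel is bounded by $Cb$. By (A.9) its absolute mean is $O(\delta b^2)$, so its second moment is $O(\delta b^3)$. For its first projection, the Cauchy–Schwarz inequality and (A.9) give
$$E\Big(\int_{I_g}\psi\Big(\frac{y-\varepsilon_1}b\Big)\theta_b(y)\,dy\Big)^2\lesssim b^2\mathcal E_g.$$
With $\mathcal E=E[U_b(x)\mid v]$, Hoeffding's variance formula yields
$$\operatorname{Var}(U_b(x)\mid v)\lesssim\frac{b^2\mathcal E}{N\delta^2}+\frac{b^3\delta}N. \tag{A.10}$$
We also note that
$$\Big(\frac{b^3\delta\log n}N\Big)^{1/2}\asymp b\,\rho_2(N)^2\Big(\frac b{b_0}\Big)^{1/2}\le b\rho^2\pi_b^2. \tag{A.11}$$

Under $H_0$, $\mathcal E$ is negligible. Write $\psi_i(y)=\psi((y-\varepsilon_i)/b)$. Bernstein's inequality on a grid of mesh $n^{-3}$ shows that, with probability at least $1-n^{-10}$, all $y\in I_g$ satisfy
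$$\Big(\sum_{i\in g}\psi_i(y)\Big)^2+\sum_{i\in g}\psi_i(y)^2\lesssim(m_gb+1)\log^2n.$$
On this event $|V_g|\lesssim(b/\delta+\delta)\log^2n$. Always $|V_g|\lesssim n^2$, so truncation at the former level changes the mean by $O(n^{-8})$. Bernstein's inequality for the truncated variables gives, with probability at least $1-n^{-3}$,
$$U_b(x)\lesssim\Big(\frac{b^3\delta\log n}N\Big)^{1/2}+\frac{(b/\delta+\delta)\log^3n}N.$$
The second term divided by $b\rho^2$ is at most
$$\Big(\frac1{\delta^2\sqrt N}+\frac1{b\sqrt N}\Big)\log^3n\lesssim(\log n)^{-2}.$$
Here we used $\delta^2\sqrt N\ge\log^5n$ and $b\sqrt N\ge\delta^{1/2}N^{1/4}\ge\delta^{-1/2}$. By (A.11) and a union bound over $x$ and $b$, (iv) has probability $o(1)$ if $C_1$ is large.

In case (III), choose $|y_0|\le n$ with $|\theta_b(y_0)|\ge\|\theta_b\|/2$. Then $|\theta_b|\ge\|\theta_b\|/4$ within distance $b/16$ of $y_0$. Let $x$ be a grid point within $\delta$ of $y_0$. Every cell with $|v_g|\le(M-2)\delta$ has $\mathcal E_g\gtrsim b\|\theta_b\|^2$.

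By (3.2) and Markov's inequality, these cells contain at least half of the $N'$ pairs with probability at least $1-C/M^2$. On this event $\mathcal E\ge cL^2b\rho^2\pi_b^2$. By (A.10), (A.11) and $N\ge\delta^{-4}$, the conditional variance is then $o(\mathcal E^2)$. For large $L$, (iv) thus occurs with probability at least $1-C/M^2-o(1)$.

Choosing $\gamma_0$, $M$, $C_1$ and $L$ in this order completes the proof. □

### A.5 Proofs of Theorems 2.1 and 2.2

If $p<n^{1/3}$, all rates in the two theorems are of order $n^{-1/2}$. The claims then follow from (A.1) and the scan test. Assume therefore that $p\ge n^{1/3}$, and put $\gamma=1/(2\kappa)$.

Under [A 2] we have $\|X\|_{op}^2\le f\kappa n/p$. Hence $\Gamma=pXX^T/(2f\kappa n)$ satisfies $\Gamma\preceq H/2$ and $\Gamma_{ii}=\gamma p/n$. For observations in different cells, $0\le\Gamma_{ij}/\Gamma_{ii}\le1-1/f\le1-\gamma$. Proposition 3.1 applies with
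$$\bar N=N+n+(n/p)^2\log^4n\lesssim N+(n/p)^2\log^4n,$$
where the inequality uses [A 3]. Note that $\bar N\le n^2$ because $N\le\kappa n^2/p$. Together with (A.1), this gives both lower bounds of Theorem 2.1. The upper bounds follow from the pair test if $N\ge(n/p)^2\log^{10}n$, and from the scan test otherwise.

For Theorem 2.2 take $\Gamma=H/2$. Every pair satisfying (3.1) has $|H_{ij}|\ge p/(2\kappa n)$. Since $\sum_{i,j}H_{ij}^2=p$, there are at most $\bar N=4\kappa^2n^2/p$ such pairs. Proposition 3.1 and (A.1) give the left side of (2.1), and the scan test gives the right side. A one-way layout satisfying [A 1] has $N\asymp n^2/p$, so the pair test proves (a). Section A.3 completes (b) and (c). □

### A.6 Proof of Theorem 2.3

Put $\omega^2=4\kappa(n/p)\log p$ and $a=\max\{1/\log p,(\rho_n\omega)^{1/2}\}$, so that $a\to0$. Let $F=F_n$ have density proportional to $\varphi(x)(1+a\cos\omega x)$. The function $\varphi(x)\cos\omega x$ has total variation $O(\omega)$. Integrating it as in the proof of (A.3) shows that $d(F)\gtrsim a/\omega$, which eventually exceeds $\rho_n$. Integration by parts gives, uniformly in $x$,
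$$D(x):=F(x)-\Phi(x)=\frac a\omega\varphi(x)\sin\omega x+O(\omega^{-2}). \tag{A.12}$$

Put $u=H\varepsilon$, so that $E|u|^2\lesssim p$. Fix $M$ and consider the variables
$$g_i=I\{\varepsilon_i\le x+w_i\}-I\{\varepsilon_i\le x\},$$
indexed by $x\in\mathbb R$ and by $w$ in the column space of $X$ with $|w|\le M\sqrt p$. For given errors, Sauer's lemma bounds the number of distinct vectors $(g_i)$ by $e^{Cp\log n}$. Also $\sum_iEg_i^2\le CM\sqrt{np}$. With $\Sigma=E\sup\sum_ig_i^2$, symmetrization gives
$$\Sigma\le CM\sqrt{np}+C(\Sigma\,p\log n)^{1/2},\qquad E\sup\Big|\sum_i(g_i-Eg_i)\Big|\le C(\Sigma\,p\log n)^{1/2}.$$
The last expression is $o(\sqrt n)$ because $p^3\log^2n=o(n)$. Hence, uniformly in $x$,
$$\widehat F_n(x)=\frac1n\sum_i\big[I\{\varepsilon_i\le x\}-F(x)\big]+\frac1n\sum_iF(x+u_i)+o_P(n^{-1/2}).$$

Next, $\max_{i,l}|\omega H_{il}|\to0$, and the characteristic function of $F$ is bounded in modulus by $e^{-t^2/4}$ near zero. Therefore $|Ee^{\mathrm i\omega u_i}|\le e^{-\omega^2h_i/4}\le1/p$. Lemma A.2 with $A=H$ now gives $n^{-1}\sum_ie^{\mathrm i\omega u_i}=O_P(\omega/\sqrt n)$. By (A.12),
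$$\sup_x\Big|\frac1n\sum_iD(x+u_i)\Big|=O_P(an^{-1/2}+p/n)=o_P(n^{-1/2}).$$

The intercept implies $\sum_iu_i=\sum_i\varepsilon_i$. Moreover, $\widehat\sigma^2=n^{-1}\sum_i\varepsilon_i^2+O_P(p/n)$. Expanding $\Phi(x+u_i)$ and $\Phi_{\widehat\sigma}(x)$, we obtain uniformly in $x$
$$\sqrt n(\widehat F_n-\Phi_{\widehat\sigma})(x)=\frac1{\sqrt n}\sum_i\Big[I\{\varepsilon_i\le x\}-F(x)+\varphi(x)\varepsilon_i+\frac{x\varphi(x)}2(\varepsilon_i^2-1)\Big]+o_P(1).$$
The same derivation applies under $H_0$, with $a=0$.

The ratio of the density of $F$ to $\varphi$ tends to one uniformly, and $E\varepsilon_1^2-1$ is negligible. The right side therefore has the same centered Gaussian limit in both cases. The supremum norm of this limit has a continuous distribution function. So the two distribution functions of the test statistic differ by $o(1)$ uniformly. Finally, the statistic is pivotal under $H_0$, so its bootstrap critical value is independent of the data. □
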